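# Effort Reveals Structure: Learning Confounded Causal Graphs from Few Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who publishes linear scoring rules and observes the features of agents who exert costly effort to raise their scores. The features influence one another through an unknown causal graph. Yan, Gupta and Lipton showed that such responses can reveal the graph when there are no hidden confounders and whole distributions are observed. They left open how to remove these assumptions, and how to avoid deploying risky rules along the way.

We answer these questions for linear mechanisms and unknown smooth convex costs, under arbitrary hidden confounding. For agents with a common cost, we characterize exactly when the graph is identifiable. Under a diminishing-returns condition, we recover a graph on $d$ features with Markov blankets of size at most $k$ from $O(k)$ deployments, independently of $d$, and polynomially many agents. All of the deployed rules are close to the rule already in use. We also show that $\Omega(k)$ deployments are necessary.

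## 1 Introduction

People who are evaluated by a published formula work on the attributes that the formula rewards. Much recent research asks how to predict well despite this behavior [5], or how to direct it toward real improvement [8]. Directing it requires causal knowledge [10], because work on one attribute carries over to others. A lender or a school seldom has this knowledge, and cannot set an applicant's attributes by experiment.

The learner can, however, change the formula. Yan, Gupta and Lipton [17] showed that the responses to a suitable sequence of formulas determine the causal graph among the features. Their guarantees assume that no hidden variable affects two features, and that each deployment reveals an entire distribution. The formulas they deploy may also be poor predictors. They list all three points as directions for future work, and these are the subject of this paper.

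Our approach rests on the following observation. A hidden trait changes where an agent starts, and perhaps how hard effort is for him, but it does not change the paths along which effort travels. For instance, family resources may raise both a student's algebra grade and his physics grade, so the correlation between the grades says little about cause and effect. Yet if algebra helps with physics, a larger weight on algebra moves the two grades in a fixed proportion. A larger weight on physics draws effort into both subjects, in a proportion that depends on how hard the student is already working. This asymmetry orients the edge.

We turn the observation into three results.

1. **Identifiability.** For agents who pay a common cost, the graph is identifiable under arbitrary confounding if and only if no edge of its transitive reduction joins two features with quadratic costs (Theorem 4.2). No faithfulness assumption is needed.
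2. **Few deployments.** Under diminishing returns, $O(k)$ non-adaptive deployments near any admissible incumbent rule recover the graph with polynomially many agents (Theorem 5.1). Costs may vary across agents and depend on the hidden confounders. When effort is priced rather than budgeted, $2p+6$ deployments suffice for consistency, where $p$ bounds the in-degree (Theorem 5.3).
3. **Optimality.** Both counts are optimal up to constants, even for adaptive learners who know the costs and observe exact distributions (Theorem 6.1).

Our results have two limitations. We assume linear mechanisms, while [17] also treats nonlinear ones. In addition, when agents have hard budgets and differ from one another, our guarantee requires $d$ to be large relative to the other parameters.

## 2 Related Work

Strategic classification was formalized by Hardt et al. [5]. Kleinberg and Raghavan [8] study which efforts a rule can incentivize, and Miller et al. [10] relate incentive design to causal inference. Shavit et al. [15] and Harris et al. [6] use strategic responses to estimate the effect of the features on one outcome. The latter treat deployed rules as instruments, which permits confounding. Góis et al. [4] examine the role of causal features in robustness and alignment. These works do not recover the graph among the features.

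The closest work is that of Yan et al. [17], whose model of effort as an additive intervention we adopt. Their algorithms orient the graph node by node, so the number of deployments grows at least linearly with $d$. They assume causal sufficiency and a faithfulness condition, and give no finite-sample bounds.

Several of our tools come from causal discovery and numerical analysis. Quadratic costs play the role that Gaussian noise plays in linear non-Gaussian models [16, 7]. Recovering a linear map from several matrices that it diagonalizes is a standard device [18, 2]. In particular, backShift [14] applies it to covariance differences under hidden confounding. That method needs random shifts that are uncorrelated with each other and with the noise. Our shifts are deterministic when costs are common, and may otherwise be correlated in both ways.

We also use the sparsity of precision matrices of linear models [9], the removal of one sink at a time [3, 13], the estimation of sparse Hessians from few gradient differences [11], and the symmetrization rule of [1].

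## 3 Model

An agent has features $X\in\mathbb R^d$ satisfying
$$X=AX+U+a,$$
where $U$ is his background and $a$ is his effort. The graph $G$ has an edge $j\to i$ exactly when $A_{ij}\neq0$, and it is acyclic. The coordinates of $U$ may be arbitrarily dependent. We write $L=I-A$ and $B=L^{-1}$, so that $X=B(U+a)$. The rows of $L$ are denoted $l_i^\top$.

**Agents' responses.** A rule $w\in\mathbb R^d$ assigns the score $w^\top X$. Effort therefore earns $\theta^\top a$, where $\theta=B^\top w$, and it costs $\sum_i c_i(a_i)$. We allow two kinds of agents.

- A *priced* agent maximizes his score minus his cost.
- A *budgeted* agent maximizes his score subject to a cost of at most $b$. He exerts no effort if $w=0$.

With $\psi_i=(c_i')^{-1}$, both kinds choose
$$a_i=\psi_i(\mu\theta_i).$$
A priced agent has $\mu=1$. For a budgeted agent, $\mu=\mu(\theta)>0$ is the value that exhausts the budget. An agent's background, kind, costs and budget are drawn from an arbitrary joint distribution. We set $\chi=0$ if all agents are priced, and $\chi=1$ otherwise.

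**Deployments.** In one deployment, the learner publishes a rule and sees the final features of $n$ fresh independent agents. She does not see their efforts, costs or original features. We write $\bar x(w)$ for the mean of $X$ under rule $w$.

**Regularity.** A parameter $\kappa\ge2$ fixes the scale of the problem.

- Each cost is $C^3$, with $c_i(0)=c_i'(0)=0$, $1/\kappa\le\psi_i'\le\kappa$ and $|\psi_i''|\le\kappa$.
- The absolute row and column sums of $L$ and $B$ are at most $\kappa$.
- Each $U_i$ has sub-Gaussian norm at most $\kappa$.
- Budgets lie in $[d/\kappa,\kappa d]$.

A rule is *admissible* if $\|w\|_\infty\le\kappa$ and $\|w\|_2^2\ge d/\kappa$.

**Graph parameters.** Every nonzero entry of $A$ has magnitude at least $\beta\in(0,1]$. The Markov blanket of a feature consists of its parents, its children and their other parents. Every Markov blanket has size at most $k$, where $1\le k<d$.

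An edge $j\to i$ is *covering* if it is the only directed path from $j$ to $i$. These edges form the transitive reduction of $G$. Any order that respects all covering edges is a topological order of $G$.

We call feature $i$ *quadratic* if $\bar\psi_i=\mathbb E\psi_i$ is linear. For a common cost, this says that $c_i$ is quadratic.

**Examples.** The shape of the costs determines what can be learned.

**Example 3.1.** Let $d=2$ and $A_{21}=1$, with cost $a_1^2+a_2^2$. Shifting the features by $s$ costs
$$s_1^2+(s_2-s_1)^2=\tfrac12s_2^2+2\left(s_1-\tfrac12s_2\right)^2 .$$
The right side is the cost of the same shift in a model with the edge $2\to1$. Since backgrounds may be dependent, the two models can also have the same original features. No rule distinguishes them.

**Example 3.2.** Keep the same graph, and take priced agents with a general common cost. Put $D_1=\psi_1'(w_1+w_2)$ and $D_2=\psi_2'(w_2)$. Then
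$$\nabla\bar x(w)=\begin{pmatrix}D_1&D_1\\ D_1&D_1+D_2\end{pmatrix}.$$
The direction of the first column never changes. The direction of the second changes with $w$ unless both costs are quadratic.

## 4 Identifiability under Hidden Confounding

In this section, we determine which graphs can be recovered from unlimited data. Let $D(w)$ be the diagonal matrix with entries
$$D_i(w)=\mathbb E[\mu\,\psi_i'(\mu\theta_i)],$$
and define
$$J(w)=BD(w)B^\top,\qquad H(w)=J(w)^{-1}=L^\top D(w)^{-1}L .$$
For priced agents, $D_i(w)=\bar\psi_i'(\theta_i)$ and $J(w)=\nabla\bar x(w)$. Thus the Jacobian of the mean response is the covariance matrix of a model with the same graph and *independent* noise. The following lemma extracts the graph from matrices of this form.

**Lemma 4.1.** Let $J=BDB^\top$ and $J'=BD'B^\top$, with $D,D'$ positive diagonal. Put $\rho_i=D_i'/D_i$ and $T=J'J^{-1}$.

1. Each row of $J^{-1}$ has at most $k+1$ nonzero entries.
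2. If $i\ne j$ and $T_{ij}\neq0$, then $j$ is an ancestor of $i$. If $j\to i$ is covering, then $T_{ij}=A_{ij}(\rho_j-\rho_i)$.
3. If $P$ is the set of predecessors of $i$ in a topological order, then $A_{iP}=J_{iP}(J_{PP})^{-1}$.

**Theorem 4.2 (Identifiability).**

(a) Suppose agents are priced and no covering edge joins two quadratic features. Then every model with priced agents and the same function $\bar x$ has the same matrix $A$.

(b) Suppose agents share a common cost and some covering edge joins two quadratic features. Then there is a model with that edge reversed that induces the same distribution of $X$ under every rule. This holds for both kinds of agents.

*Proof sketch.* The lemma and the theorem are proved in Appendix A. For (a), a non-quadratic endpoint lets us choose two rules with $\rho_i\ne\rho_j$. This orients each covering edge, and the resulting order determines $A$. Part (b) extends Example 3.1. ∎

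## 5 Recovery Guarantees with Few Deployments

Measuring a Jacobian column by column takes $d+1$ deployments, and the Jacobian can be dense even when $G$ is a path. Its inverse is sparse. Algorithm 1 therefore regresses changes in the *rule* on changes in the *features*.

> **Algorithm 1: Graph recovery from perturbed rules**
>
> **Input:** base rules $w^1,\dots,w^R$ and parameters $k,\beta,n$.
>
> 1. Set $m=22(k+1)$ and $\epsilon=n^{-1/4}$. Draw a standard Gaussian matrix $Z\in\mathbb R^{d\times m}$, with columns $z_t$. For each $r$, deploy $w^r$ and all the rules $w^r+\epsilon z_t$. Let column $t$ of $\hat S_r$ be the difference of the corresponding empirical feature means, divided by $\epsilon$.
> 2. For each $r$ and $i$, find a $(k+1)$-sparse vector $\hat h_i$ minimizing $\|\hat h_i^\top\hat S_r-Z_{i\cdot}\|_2$. Set entries $(i,j)$ and $(j,i)$ of $\hat H_r$ to whichever of $\hat h_i(j)$ and $\hat h_j(i)$ is smaller in magnitude.
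> 3. Put $\hat T_r=\hat H_r^{-1}\hat H_1$. For $i\neq j$, draw an arc $j\to i$ when $\max_r|(\hat T_r)_{ij}|>\tau$, where $\tau\ge0$ is the least threshold that makes these arcs acyclic. Sort the features topologically.
> 4. Put $\hat J=\hat H_1^{-1}$. For each $i$ with predecessor set $P$, let $\hat A_{iP}=\hat J_{iP}(\hat J_{PP})^{-1}$. Set to zero all other entries, and all entries of magnitude below $\beta/2$.
>
> **Output:** $\hat A$.

A finite-sample bound needs a quantitative form of "not quadratic". For $\nu\in(0,1]$, we say feature $i$ has *$\nu$-diminishing returns* if every agent satisfies
$$t\,\psi_i''(t)\le-\nu t^2\qquad\text{for }|t|\le\kappa^5 .$$
In words, each further unit of incentive buys less effort than the last. An example is $\psi_i(t)=t+\arctan t$.

**Theorem 5.1 (Recovery from $O(k)$ Deployments).** Suppose every covering edge has an endpoint with $\nu$-diminishing returns. Let $\alpha\in(0,1]$ and $\delta\in(0,1/2)$, and suppose all rules in the cube $w^0+[-\alpha,\alpha]^d$ are admissible. Run Algorithm 1 with $R=21$ base rules drawn independently and uniformly from this cube.

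There is a fixed polynomial $\Pi$ in $k,\kappa,1/\beta,1/\nu,1/\alpha,1/\delta$ with the following property. If
$$n\ge\Pi d\qquad\text{and}\qquad d\ge\chi\Pi,$$
then with probability at least $1-\delta$:

- the support of $\hat A$ is exactly $G$;
- each of the $21(22k+23)$ deployed rules is within $2\alpha$ of $w^0$ in every coordinate.

For priced agents the condition on $d$ is empty. The learner may then stay as close as she likes to the incumbent rule $w^0$, at a polynomial cost in samples and no cost in deployments.

*Proof sketch.* The full proof is in Appendix B. We first show that $\hat S_r\approx J(w^r)Z$. A budget couples the coordinates of effort, but a random perturbation moves the multiplier $\mu$ by only about $\epsilon/\sqrt d$.

With only $O(k)$ columns, the sparse regressions become ill-conditioned as $d$ grows. A small-ball estimate limits this loss to $d^{1/10}$. Similarly, $21$ base rules separate the ratios $\rho_i$ across all covering edges by order $d^{-1/10}$. The combined loss $d^{1/5}$ is outweighed by the $d^{-1/2}$ decay of the budget effect. Lemma 4.1 then gives the graph. ∎

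**Remark 5.2.** Step 2 takes time $d^{k+O(1)}$. With $\kappa^{O(1)}k\log(d/\delta)$ deployments, it can be replaced by a convex program, and the algorithm runs in polynomial time. See Appendix B.3.

If consistency is the goal, two base rules suffice under the exact condition of Theorem 4.2. For priced agents, we can also allow features with arbitrarily many children.

**Theorem 5.3 (Two Base Rules).** Suppose each $\bar\psi_i$ is real-analytic and no covering edge joins two quadratic features. Collect data as in Step 1, with $R=2$, in either of these settings.

(a) Agents are priced, in-degrees are at most $p$, and $m=p+2$. This takes $2p+6$ deployments.

(b) Agents are budgeted with a common cost and budget, $d>4(k+1)$, and $m=4(k+1)$. This takes $8k+10$ deployments.

In each setting there is an estimator such that, for almost every $(w^1,w^2,Z)$, as $n\to\infty$ it returns $G$ with probability tending to one and satisfies $\hat A-A=O_P(n^{-1/4})$.

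*Proof sketch.* The full proof is in Appendix C. In (a), a feature is a sink exactly when its rows in $H(w^1)$ and $H(w^2)$ are proportional. These rows are $(p+1)$-sparse, so we can find a sink, subtract its contribution, and reuse the data. In (b), the budget adds a rank-one term, which we cancel by comparing rows. ∎

## 6 A Matching Lower Bound

We now show that adaptivity, knowledge of the costs and unlimited samples save at most a constant factor in deployments.

**Theorem 6.1 (Lower Bound).** Let $d\ge2q$, and fix any known common cost, either priced or with a known common budget. There is a distribution over models with in-degrees at most $q$ and Markov blankets of size at most $2q-1$ for which the following holds. Every adaptive, randomized learner that observes the exact distribution of $X$ in $M$ deployments returns a wrong graph with probability at least
$$\frac12-\frac{3M}{q}.$$

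Take $\psi_i(t)=t+\arctan t$ and $q=\lfloor(k+1)/2\rfloor$. With probability $0.99$, the random model meets the hypotheses of Theorem 5.1 with $\kappa$, $1/\beta$ and $1/\nu$ polynomial in $k$. Success probability $3/4$ on this class therefore requires $M\ge0.08q=\Omega(k)$. Taking $q=p$ and using bounded convergence, any estimator that is consistent as in Theorem 5.3(a) needs $M\ge p/6$ when $d\ge 2p$.

*Proof sketch.* The full proof is in Appendix D. We hide one missing edge in a complete bipartite graph with Gaussian weights. A deployment reveals at most $2q$ linear measurements of the $q^2$ weights. ∎

## 7 Conclusion

With linear mechanisms and non-quadratic costs, responses to scoring rules reveal the causal graph regardless of hidden confounding. The number of rules needed is governed by the sparsity of the graph, and small changes to an existing rule are enough. It remains open to obtain similar guarantees for nonlinear mechanisms, and for agents who are themselves mistaken about the graph.

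## A Proof of Theorem 4.2

### A.1 Proof of Lemma 4.1

We have $J^{-1}=\sum_u l_ul_u^\top/D_u$, and $l_u$ is supported on $u$ and its parents. An off-diagonal entry can therefore be nonzero only if the two features are adjacent or share a child. This proves part 1.

Next, $T=B\,\mathrm{diag}(\rho)L$, so
$$T_{ij}=B_{ij}\rho_j-\sum_uB_{iu}\rho_uA_{uj}.$$
The entry $B_{iu}$ is the total weight of the directed paths from $u$ to $i$, with $B_{ii}=1$. For $i\ne j$, every term thus vanishes unless $j$ is an ancestor of $i$. If $j\to i$ is covering, then $B_{ij}=A_{ij}$ and only $u=i$ contributes to the sum. This proves part 2.

Finally, $LJ=DB^\top$, so $(LJ)_{ij}=D_iB_{ji}=0$ for $j\in P$. This says $J_{iP}=A_{iP}J_{PP}$, which proves part 3. ∎

### A.2 Main Proof

**Part (a).** A second priced model with the same $\bar x$ has the same Jacobians $J(w)$. Fix a covering edge $j\to i$ of $G$. For one endpoint $u$, the function $\bar\psi_u'$ is not constant. Since $B$ is invertible, we can choose two rules whose vectors $\theta$ differ only in coordinate $u$ and give different values of $\bar\psi_u'$. Then $\rho_i\ne\rho_j$, so $T_{ij}\neq0$.

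By part 2 of Lemma 4.1, $j$ is an ancestor of $i$ in the second model too. A topological order of the second model therefore respects all covering edges of $G$, so it is a topological order of both models. Part 3 now gives the same matrix $A$ for both.

**Part (b).** Let $j\to i$ be covering, with $c_j(a)=\lambda_ja^2$ and $c_i(a)=\lambda_ia^2$. There is a topological order that lists the ancestors of $i$ other than $j$, then $j$, then $i$, and then the remaining features.

Apply a $2\times2$ rotation to the pair $\sqrt{\lambda_j}\,l_j,\ \sqrt{\lambda_i}\,l_i$ to obtain vectors $u,v$ with $u_j=0$. The block of the pair on coordinates $j,i$ is invertible, so $u_i\neq0$ and $v_j\ne0$. Set
$$l_i'=u/u_i,\qquad l_j'=v/v_j,\qquad \lambda_i'=u_i^2,\qquad\lambda_j'=v_j^2,$$
and keep all other rows and costs.

The matrix $L'$ is unit triangular in the order with $i$ and $j$ exchanged. It contains the edge $i\to j$, because $v_iv_j=-\lambda_iA_{ij}\ne0$. Rotations preserve sums of squares, so every feature shift has the same cost in both models. Taking $U'=L'BU$ also preserves the original features. Every agent therefore ends with the same features in both models. ∎

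## B Proof of Theorem 5.1

Throughout, $C$ denotes a quantity of the form $\kappa^{O(1)}$ that may change between occurrences. The norm $\|\cdot\|_{\max}$ is the largest magnitude of an entry. The row and column sum bounds imply $\|L\|_2,\|B\|_2\le\kappa$.

### B.1 Preliminaries

**Lemma B.1 (Linearization).** Let $w$ be admissible. Every agent has $1/C\le\mu\le\kappa^3$ and $|\partial\mu/\partial\theta_i|\le C\chi/d$. In particular, $1/C\le D_i(w)\le C$.

Moreover, there is a matrix $Q(w)$, with rows of Euclidean norm at most $C\chi/\sqrt d$, such that whenever $\epsilon\|z\|_\infty\le1/(2\kappa)$,
$$\big\|\bar x(w+\epsilon z)-\bar x(w)-\epsilon\,(J(w)+Q(w))z\big\|_\infty\le C\epsilon^2\|z\|_\infty^2 .$$

*Proof.* Put $\zeta=B^\top z$ and $\theta(s)=B^\top w+s\zeta$ for $s\in[0,\epsilon]$. Along this path, $\|\theta\|_\infty\le C$ and $d/C\le\|\theta\|_2^2\le Cd$.

Consider a budgeted agent. Since $(c_i\circ\psi_i)'(t)=t\psi_i'(t)$, the budget equation gives
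$$\frac{\mu^2\|\theta\|_2^2}{2\kappa}\le b\le\frac{\kappa\mu^2\|\theta\|_2^2}{2}.$$
Hence $1/C\le\mu\le C$ along the path. At $s=0$ we have $\|\theta\|_2^2\ge d/\kappa^3$, so $\mu^2\le2\kappa^5\le\kappa^6$.

Implicit differentiation, with each $\psi_i'$ evaluated at $\mu\theta_i$, gives
$$g_i:=\frac{\partial\mu}{\partial\theta_i}=-\frac{\mu\psi_i'\theta_i}{\sum_u\psi_u'\theta_u^2}.\tag{1}$$
The denominator lies in $[d/C,Cd]$. So $|g_i|\le C/d$ and $|\dot\mu|=|g^\top\zeta|\le C\|z\|_\infty$, where dots denote derivatives in $s$.

The numerator and denominator in (1) have derivatives bounded by $C\|z\|_\infty$ and $Cd\|z\|_\infty$, respectively. Thus $|\dot g_i|\le C\|z\|_\infty/d$ and $|\ddot\mu|\le C\|z\|_\infty^2$. A priced agent satisfies the same bounds with $g=0$.

For every agent, it follows that
$$\dot a_i=\mu\psi_i'\zeta_i+\psi_i'\theta_i\,g^\top\zeta,\qquad|\ddot a_i|\le C\|z\|_\infty^2 .\tag{2}$$
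Apply Taylor's theorem, take expectations and multiply by $B$. This gives the expansion with $Q=B\,\mathbb E[yg^\top]B^\top$, where $y_i=\psi_i'\theta_i$. The bound on the rows of $Q$ follows from $\|By\|_\infty\le C$ and $\|Bg\|_2\le C\chi/\sqrt d$. ∎

In particular, the eigenvalues of $J(w)$ lie in $[1/C,C]$, and the rows of $H(w)$ have $\ell_1$ norm at most $C$.

**Lemma B.2 (Sparse vectors).** Let $w$ be admissible, $s=\min\{d,2k+2\}$ and $\delta'\in(0,1)$. Put $\sigma=(\delta'/d)^{1/10}$. With probability at least $1-\delta'$, every $s$-sparse $v$ satisfies
$$\|v^\top J(w)Z\|_2\ge\frac{\sigma}{C\sqrt s}\|v\|_2 .$$

*Proof.* Fix a support of size $s$. The vectors $J(w)v$ with this support form an $s$-dimensional subspace. On it, $Z^\top$ acts as a standard Gaussian $m\times s$ matrix $W$.

The distance from a column of $W$ to the span of the others is the norm of a standard Gaussian vector of dimension $m-s+1\ge10s$. It is below $\sigma$ with probability at most $\sigma^{10s}$, since each coordinate must then lie in $[-\sigma,\sigma]$. If all $s$ distances are at least $\sigma$, then
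$$\|Wx\|_2\ge\sigma\|x\|_\infty\ge\sigma\|x\|_2/\sqrt s\qquad\text{for all }x.$$
Over all supports and columns, the failure probability is at most $s\binom ds\sigma^{10s}\le d^s(\delta'/d)^s\le\delta'$. Finally, $\|J(w)v\|_2\ge\|v\|_2/C$. ∎

Put $\rho_{r,i}=D_i(w^r)/D_i(w^1)$. For $\gamma\in(0,1]$, we say the base rules have *gap* $\gamma$ if every covering edge $j\to i$ satisfies $\max_r|\rho_{r,i}-\rho_{r,j}|\ge\gamma$.

**Lemma B.3 (Random base rules).** In the setting of Theorem 5.1, let
$$\gamma=\frac{\nu\alpha^2}{K}\Big(\frac{\delta}{dk}\Big)^{1/10},$$
where $K=\kappa^{O(1)}$ is large enough. If $\chi/d\le\gamma$, the base rules have gap $\gamma$ with probability at least $1-\delta/3$.

*Proof.* Condition on $w^1$. Fix a covering edge with endpoints $i$ and $j$, where $i$ has diminishing returns. Consider a chord of the cube parallel to $l_i$. Since $B^\top l_i=e_i$, only the coordinate $t=\theta_i$ varies along the chord, and $|t|\le\kappa^2$.

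Let $\mu_0$ be an agent's multiplier at one fixed point of the chord. By Lemma B.1, his multiplier stays within $C\chi/d$ of $\mu_0$. Up to errors of $C\chi/d$, then, $D_j$ is constant on the chord and $D_i$ equals
$$\phi(t)=\mathbb E[\mu_0\psi_i'(\mu_0t)].$$
Since $|\mu_0t|\le\kappa^5$, we have $t\phi'(t)\le-\nu t^2/C$. For $t,t'$ of the same sign, this gives
$$|\phi(t)-\phi(t')|\ge\nu|t^2-t'^2|/C\ge\nu|t-t'|^2/C .$$
The inequality $|\rho_i-\rho_j|<\gamma$ confines $\phi(t)$ to an interval of length $C\gamma$. It therefore holds on a set of $t$ of measure at most $C\sqrt{\gamma/\nu}$.

The projection of the cube along $l_i$ has $(d-1)$-dimensional volume $(2\alpha)^{d-1}\|l_i\|_1/\|l_i\|_2$. By Fubini's theorem, a uniform point of the cube satisfies $|\rho_i-\rho_j|<\gamma$ with probability at most $(C/\alpha)\sqrt{\gamma/\nu}$.

There are twenty independent rules $w^2,\dots,w^{21}$ and at most $dk$ covering edges. The failure probability is thus at most $dk\,(C\gamma/(\nu\alpha^2))^{10}\le\delta/3$. ∎

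**Lemma B.4 (Stability).** Suppose the base rules are admissible and have gap $\gamma$. Suppose the symmetric matrices $\hat H_r$ satisfy $\|\hat H_r-H(w^r)\|_2\le\eta\le\beta\gamma/K'$ for all $r$, where $K'=\kappa^{O(1)}$ is large enough. Then Steps 3 and 4 return $G$, and $\|\hat A-A\|_{\max}\le C\eta$ before and after thresholding.

*Proof.* All matrices $H(w^r)$ and $J(w^r)$, and all their principal submatrices, have eigenvalues in $[1/C,C]$. Inversion is therefore $C$-Lipschitz within distance $1/C$ of each of them. With $T_r=J(w^r)J(w^1)^{-1}$, we obtain
$$\|\hat T_r-T_r\|_2\le C\eta\le\beta\gamma/3 .$$

By Lemma 4.1, every arc present at threshold $\beta\gamma/3$ goes from an ancestor to a descendant. These arcs are acyclic, so $\tau\le\beta\gamma/3$. Each covering edge has an estimated entry of magnitude at least $2\beta\gamma/3$, so it is among the arcs drawn in Step 3. That step therefore returns a topological order of $G$.

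Part 3 of Lemma 4.1 and the Lipschitz bound now give an error of at most $C\eta\le\beta/3$ in every entry. Thresholding at $\beta/2$ keeps exactly the edges of $G$. ∎

### B.2 Main Proof

Let $\ell=\log(2d/\delta)$, and let $\gamma$ be as in Lemma B.3. Take $\sigma$ as in Lemma B.2 with $\delta'=\delta/63$, so that the lemma holds for all $21$ base rules with probability at least $1-\delta/3$. We assume for now that
$$\frac{k^2\ell}{\sigma}\Big(n^{-1/4}+\frac{\chi}{\sqrt d}\Big)\le\frac{\beta\gamma}{K''}\tag{3}$$
for a large enough $K''=\kappa^{O(1)}$. This implies $\chi/d\le\gamma$, so Lemma B.3 applies.

**Difference quotients.** We use Gaussian tail bounds for $Z$, and then sub-Gaussian tail bounds for the samples given $Z$. With probability at least $1-\delta/3$, all of the following hold.

- $\|Z\|_{\max}\le C\sqrt\ell$. By (3), this gives $\epsilon\|Z\|_{\max}\le\min\{\alpha,1/(2\kappa)\}$.
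- $\|Q(w^r)Z\|_{\max}\le C\chi\sqrt{\ell/d}$ for all $r$.
- Every empirical feature mean is within $C\sqrt{\ell/n}$ of its expectation. Here we use that efforts are bounded by $C$, so each $X_i$ has sub-Gaussian norm at most $C$.

The first item places all deployed rules within $2\alpha$ of $w^0$. By Lemma B.1,
$$\|\hat S_r-J(w^r)Z\|_{\max}\le\xi:=C\ell\big(n^{-1/4}+\chi/\sqrt d\big).$$

**Sparse regression.** Fix $r$, and let $h_i^\top$ be row $i$ of $H(w^r)$. It is $(k+1)$-sparse, and $h_i^\top J(w^r)Z=Z_{i\cdot}$. Its residual in Step 2 is thus at most $\|h_i\|_1\sqrt m\,\xi$. The residual of $\hat h_i$ is no larger. So the $s$-sparse vector $v=\hat h_i-h_i$ satisfies
$$C\sqrt m\,\xi\ \ge\ \|v^\top\hat S_r\|_2\ \ge\ \Big(\frac{\sigma}{C\sqrt s}-\sqrt{sm}\,\xi\Big)\|v\|_2 .$$
By (3), the second term in parentheses is at most half the first. Hence $\|v\|_2\le Ck\xi/\sigma$.

The matrix $\hat H_r-H(w^r)$ is symmetric and has at most $2k+2$ nonzero entries per row. Each has magnitude at most $Ck\xi/\sigma$, so its spectral norm is at most $Ck^2\xi/\sigma$. By (3) and Lemma B.4, the algorithm returns $G$. The total failure probability is at most $\delta$.

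**Choice of $\Pi$.** Both $1/\sigma$ and $1/\gamma$ are at most $d^{1/10}$ times a polynomial in the remaining parameters, and $d^{1/5}\log(2d)=O(d^{1/4})$. So (3) follows from
$$d^{1/4}\big(n^{-1/4}+\chi d^{-1/2}\big)\le1/\Pi_0$$
for a suitable polynomial $\Pi_0$. This holds under the hypotheses of the theorem with $\Pi=(2\Pi_0)^4$. ∎

### B.3 Proof of Remark 5.2

We use Theorem 1 of [12]. If $W\in\mathbb R^{m\times d}$ has independent $N(0,\Sigma)$ rows, then with probability at least $1-c'e^{-cm}$, for universal constants $c,c'>0$, every $v$ satisfies
$$\frac{\|Wv\|_2}{\sqrt m}\ge\frac14\|\Sigma^{1/2}v\|_2-9\max_i\Sigma_{ii}^{1/2}\sqrt{\frac{\log d}{m}}\,\|v\|_1 .$$

In Step 2, minimize $\|h\|_1$ subject to a residual of at most $C\sqrt m\,\xi$, with $C$ chosen so that $h_i$ is feasible. The error $v$ of a minimizer satisfies $\|v\|_1\le2\sqrt{k+1}\|v\|_2$ and $\|v\|_1\le C$. The second bound gives $\|v^\top J(w^r)Z\|_2\le C\sqrt m\,\xi$.

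Apply the cited theorem with $\Sigma=J(w^r)^2$ and $m=\kappa^{O(1)}k\log(d/\delta)$. This yields $\|v\|_2\le C\xi$. Keeping the $k+1$ largest entries of the minimizer at most doubles the error. The rest of the proof is unchanged. ∎

## C Proof of Theorem 5.3

Any two nonzero rules are admissible once $\kappa$ is large enough. Put $S_r=(J(w^r)+Q(w^r))Z$. For fixed $(w^1,w^2,Z)$, Lemma B.1 gives $\hat S_r=S_r+O_P(n^{-1/4})$.

**Claim C.1.** In both settings, almost every pair of base rules has a positive gap.

*Proof.* Fix a covering edge with endpoints $i,j$. The ratio $D_i/D_j$ is analytic on the connected set $\mathbb R^d\setminus\{0\}$. In setting (b), this uses the analytic implicit function theorem for $\mu$. A nonzero analytic function vanishes only on a null set, so it suffices to show that the ratio is not constant.

In (a), the ratio is $\bar\psi_i'(\theta_i)/\bar\psi_j'(\theta_j)$, and $\theta$ is unrestricted.

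In (b), the ratio is $c_j''(a_j)/c_i''(a_i)$. Every $a$ that exhausts the budget is a best response, namely to $\theta=(c_u'(a_u))_u$. Since $d\ge3$, the pair $(a_i,a_j)$ ranges over a neighborhood of zero.

In either case, a constant ratio would force both features to be quadratic. ∎

**Part (a).** Here $Q=0$. We first describe a procedure that uses the exact matrices $S_1,S_2$. It maintains a set $V$ of features that is closed under taking parents, together with
$$Y_r=H_r^VS_r,\qquad\text{where}\quad H_r^V=\sum_{u\in V}\frac{l_ul_u^\top}{D_u(w^r)} .$$
Initially $V=[d]$ and $Y_r=Z$.

*Finding sparse rows.* For each $i\in V$ and each $I\subseteq V$ with $|I|\le p+1$, try to solve $h^\top S_r=(Y_r)_{i\cdot}$ with $h$ supported on $I$. Any fixed family of at most $p+2$ linearly independent row vectors remains independent after multiplication by $J(w^r)Z$, for almost every $Z$.

Apply this to the coordinate vectors of $I$, adding row $i$ of $H_r^V$ when that row is not supported on $I$. A solution then exists exactly when the row is supported on $I$, and in that case the solution is unique and equals the row. Only finitely many tuples $(V,I,i,r)$ arise, so this holds for all of them at once.

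*Finding a sink.* If $i$ is a sink of $V$, its row in $H^V_r$ is $l_i^\top/D_i(w^r)$. Both of its rows are therefore found, and they agree after division by their $i$th entries.

Conversely, suppose $H_1^Ve_i=\rho H_2^Ve_i$ for some scalar $\rho$. The vectors $l_u$ are independent, so $D_u(w^2)/D_u(w^1)=\rho$ for every $u\in V$ with $L_{ui}\ne0$. This includes $i$ and all its children in $V$. If there were such a child, the edge to the earliest one in a topological order would be covering, because $V$ is closed under taking parents. That contradicts Claim C.1, so $i$ is a sink.

*Removing the sink.* The normalized row is $l_i^\top$, which gives row $i$ of $A$. Remove $i$ from $V$ and replace $Y_r$ by $Y_r-l_i(Y_r)_{i\cdot}$. This preserves the invariant. After $d$ rounds, all of $A$ is known.

*Sampling error.* With $\hat S_r$ in place of $S_r$, solve each system by least squares, and accept an equality if it holds to within $n^{-1/8}$. The exact procedure has finitely many possible branches. Along each, every computed quantity is a locally Lipschitz function of $(S_1,S_2)$, because the systems have full rank and the divisors are positive.

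Hence true equalities hold to within $O_P(n^{-1/4})$, while false ones fail by a fixed amount. With probability tending to one, the procedure follows a valid branch and has error $O_P(n^{-1/4})$. Setting entries of magnitude below $n^{-1/8}$ to zero recovers $G$.

**Part (b).** Fix a base rule $w$ with no zero coordinate, and drop the index $r$. For a common cost and budget, (1) and (2) give
$$J+Q=J-\frac{Jww^\top J}{w^\top Jw}.$$
This symmetric matrix has kernel $\mathrm{span}(w)$. Since $d>4(k+1)$, the kernel contains no nonzero $4(k+1)$-sparse vector. For almost every $Z$, any $4(k+1)$ rows of $S$ are therefore independent.

The same formula shows that $HS=Z+wy^\top$ for some $y\in\mathbb R^m$. Let $h_i^\top$ be row $i$ of $H$. Then $v_{ij}=h_i/w_i-h_j/w_j$ is the unique $2(k+1)$-sparse solution of
$$v^\top S=Z_{i\cdot}/w_i-Z_{j\cdot}/w_j .$$
By the residual comparison in Appendix B.2, sparse least squares with $\hat S$ estimates $v_{ij}$ to within $O_P(n^{-1/4})$.

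Each column of $H$ has at most $k+1<d/2$ nonzero entries. Hence
$$H_{iu}=w_i\cdot\operatorname{median}_{j\in[d]}v_{ij}(u).$$
Medians are Lipschitz, so after symmetrizing we obtain $\hat H_r=H(w^r)+O_P(n^{-1/4})$ for $r=1,2$. Claim C.1 and Lemma B.4 complete the proof. ∎

## D Proof of Theorem 6.1

**The models.** Take $q$ sources and $q$ sinks, and leave the other features isolated. Let $\Gamma\in\mathbb R^{q\times q}$ hold the weights from sources to sinks. Set $U=LX^0$ with $X^0\sim N(0,I)$, so that $X\sim N(Ba,I)$.

Under the law $P_0$, the entries of $\Gamma$ are independent standard Gaussians. Under $P_e$, the entry at position $e$ is instead zero. We draw $\Gamma$ from $P_0$ with probability $1/2$, and otherwise from $P_e$ for a uniformly random $e$. With probability at least $0.99$, all nonzero entries have magnitude between $1/(200q^2)$ and $O(\sqrt{\log 2q})$. This gives the parameter bounds stated after the theorem.

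**Reduction to linear measurements.** For any rule $w$, we have
$$\theta_{\rm source}=w_{\rm source}+\Gamma^\top w_{\rm sink},$$
and $\theta$ agrees with $w$ elsewhere. The effort $a$ is a known function of $\theta$. Likewise,
$$(Ba)_{\rm sink}=a_{\rm sink}+\Gamma a_{\rm source},$$
and $Ba$ agrees with $a$ elsewhere. One deployment can thus be simulated by $2q$ adaptive scalar linear measurements of $\Gamma$.

We may fix the learner's random seed and assume $M\le q/6$. By Gram–Schmidt and padding, we may also assume that she observes exactly $N=2Mq$ values $y_s=\langle F_s,\Gamma\rangle$. Here the matrices $F_s$ are orthonormal in the Frobenius inner product, and each depends only on earlier answers. Under $P_0$, the answers are independent standard Gaussians.

**Change of measure.** Fix a position $e$, and let $f_s$ be the entry of $F_s$ at $e$. Put $v=1-\|f\|_2^2$ and $W=f^\top y$.

Each measurement is determined by the earlier answers. Its answer therefore has the same conditional law as if the measurements so far had been fixed in advance. Multiplying these conditional densities shows that, on the set $\{v>0\}$, the density of $y$ under $P_e$ is the $N(0,I-ff^\top)$ density evaluated at $y$. On the set $\{v\ge1/2\}$, this gives
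$$\frac{dP_e}{dP_0}(y)=v^{-1/2}\exp\Big(-\frac{W^2}{2v}\Big)\ge1-W^2 .$$

Under $P_0$, $W$ is a sum of martingale differences, so $\mathbb E_0W^2=\mathbb E_0\|f\|_2^2$. Markov's inequality gives $P_0(v<1/2)\le2\,\mathbb E_0\|f\|_2^2$. Let $\mathcal E$ be the event that the learner outputs the complete bipartite graph. Then
$$P_e(\mathcal E)\ge P_0(\mathcal E)-3\,\mathbb E_0\|f\|_2^2 .$$

Each $F_s$ has unit norm, so the average of $\|f\|_2^2$ over the $q^2$ positions is $N/q^2=2M/q$. The learner's error probability is therefore at least
$$\frac12\big(1-P_0(\mathcal E)\big)+\frac12\Big(P_0(\mathcal E)-\frac{6M}q\Big)=\frac12-\frac{3M}q .\qquad∎$$
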